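# The Optimal Learning Capacity of Empirical Risk Minimization with Finitely Many Loss Levels

Claude

*Autonomous unpublished manuscript*

**Abstract:** The learning capacity of an algorithm measures, in total variation, how much its output can depend on one training example. Alabdulmohsin proved that every 0–1 loss class of Vapnik–Chervonenkis (VC) dimension $d$ admits an empirical risk minimization (ERM) rule whose capacity on $m\ge d$ examples is $O(\sqrt{d\log(2m/d)/m})$. We treat all real-valued losses of Natarajan dimension at most $d$ that take at most $k$ values on each observation. We prove that the same rule has capacity at most $8\sqrt{d\log(6k)/m}$, and that $\min\{1,\sqrt{d\log k/m}\}$ is the optimal worst-case order for all $d$, $k$ and $m$. The factor $\sqrt{\log k}$ is necessary even in problems whose ordinary generalization risk is $O(\sqrt{d/m})$. The upper bound comes with a concentration inequality for every bounded-difference statistic that is chosen after seeing the hypothesis. This inequality has Hoeffding's optimal exponent and gives the rate $\sqrt{(d\log k+\log(1/\delta))/m}$ at confidence $1-\delta$. The proof counts the hypotheses that an adversary can reach by controlling a random fraction of the sample, and bounds their expected number by a Shtarkov sum from universal coding.

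**Keywords:** learning capacity; empirical risk minimization; VC dimension; post hoc generalization; concentration; universal coding

## 1. Introduction

### 1.1. Learning Capacity

A learned hypothesis is often evaluated by criteria other than the loss it was trained on. We may change the costs, restrict attention to a subpopulation, or design a test after inspecting the hypothesis. Uniform convergence of the training loss does not cover such evaluations.

Let $\mathcal L$ map a sample $\mathbf s=(\mathbf z_1,\dots,\mathbf z_m)$, drawn i.i.d. from a distribution $p$ on $\mathcal Z$, to a hypothesis $\mathbf h\in\mathcal H$. Let $\hat{\mathbf z}$ be a uniformly chosen entry of $\mathbf s$. The *variational information* $\mathcal J(\hat{\mathbf z};\mathbf h)$ is the total variation distance between the law of $(\hat{\mathbf z},\mathbf h)$ and the product of its marginals. As observed in [1, Theorem 2],

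$$\mathcal J(\hat{\mathbf z};\mathbf h)=\sup_{f:\mathcal Z\times\mathcal H\to[0,1]}\Big|\,\mathbb E\Big[\frac1m\sum_{i=1}^m f(\mathbf z_i,\mathbf h)-\mathbb E_{\mathbf z\sim p}f(\mathbf z,\mathbf h)\Big]\Big|. \tag{1}$$

Hence the *learning capacity* $C(\mathcal L)=\sup_p\mathcal J(\hat{\mathbf z};\mathbf h)$ controls the expected overfitting of every bounded loss.

Alabdulmohsin [1, Theorem 10] proved that a binary concept class has an ERM rule of vanishing capacity exactly when its VC dimension $d$ is finite. The rule breaks ties by a fixed well-ordering. For $m\ge d$, the estimates behind this equivalence [1, Theorems 8 and 9] are

$$\frac12\Big(1-\frac1d\Big)^m\le C(\mathcal L)\le\frac3{\sqrt m}+\sqrt{\frac{1+d\log(2em/d)}{m}}. \tag{2}$$

### 1.2. Main Results

Suppose that the loss takes at most $k$ values on each observation and has Natarajan dimension at most $d$. The values may be arbitrarily close together and may depend on the observation. The setting of (2) is the case $k=2$. We prove the following for the same ERM rule.

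1. *Capacity* (Theorem 3). We have $C(\mathcal L)\le 8\sqrt{d\log(6k)/m}$.
2. *Concentration* (Theorem 3). Consider any statistic that is chosen from $\mathbf h$ and changes by at most $1/m$ when one observation is replaced. For $0<\epsilon\le1/6$, the probability that it deviates from its population value by $\epsilon$ or more is at most
$$2\big[(6k)^6(1+m\epsilon^2/d)\big]^{4d}e^{-2m\epsilon^2}.$$
3. *Optimality* (Theorems 4 and 5). For every binary concept class, the best ERM capacity is $\Theta(\min\{1,\sqrt{d/m}\})$. For all $d$ and $k$, there is a problem of pseudo-dimension at most $d$ on which every ERM rule has capacity at least $\frac14\min\{1,\sqrt{d\lfloor\log_2k\rfloor/m}\}$.

We have not optimized the numerical constants, apart from the constant $2$ in the exponent.

### 1.3. Paper Outline

Sections 2 and 3 give the notation and related work. Section 4 introduces a local version of the growth function and uses it to prove the upper bounds. Section 5 contains the lower bounds and two applications. We close with open problems. Three computations are deferred to the appendices.

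## 2. Notation

Random variables are written in boldface, $\log$ is the natural logarithm, and $[n]=\{1,\dots,n\}$. A learning problem is a triple $(\mathcal Z,\mathcal H,l)$ with $l:\mathcal Z\times\mathcal H\to[0,1]$. The true and empirical risks are $R(h)=\mathbb E_{\mathbf z\sim p}\,l(\mathbf z,h)$ and $R_s(h)=\frac1m\sum_il(z_i,h)$. An *ERM rule* is a possibly randomized algorithm that always returns an exact minimizer of $R_s$. The *growth function* $\Pi(n)$ is the largest number of distinct vectors $(l(z_1,h),\dots,l(z_n,h))$, $h\in\mathcal H$, on $n$ observations.

The *Natarajan dimension* of a family of functions is the supremum of the integers $n$ with the following property. There are points $x_1,\dots,x_n$ and values $y_j^+\ne y_j^-$ such that, for each $\sigma\in\{\pm1\}^n$, some member $f$ has $f(x_j)=y_j^{\sigma_j}$ for all $j$. The *pseudo-dimension* of a real-valued family asks instead for thresholds $t_j$ such that $(\mathbb I\{f(x_j)>t_j\})_j$ takes all $2^n$ values. The Natarajan dimension is at most the pseudo-dimension. For 0–1 functions, both equal the VC dimension. The dimensions of a loss are those of $\{l(\cdot,h):h\in\mathcal H\}$.

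Throughout, losses and statistics are assumed jointly measurable, and learning rules are assumed measurable. This is also needed in [1] for the capacity to be defined.

## 3. Related Work

The upper bound in (2) goes back to [2]. Its proof counts the possible outputs on a doubled sample and applies the union bound. For losses with $k$ values, the same argument gives the order $\sqrt{d\log(km/d)/m}$.

Steinke and Zakynthinou [3] used such a count to construct an ERM rule with conditional mutual information (CMI) at most $d\log m+2$. Haghifam et al. [4] showed that no ERM rule can reduce this to $O(d)$ for all VC classes, so our bounds cannot be obtained by improving that estimate. The unconditional mutual information is already unbounded for thresholds [5]. Recently, Hanneke and Wang [6] obtained *evaluated* CMI $O(d)$ in the realizable case. Their learner is an improper majority vote, and their guarantee concerns its vector of losses, whereas (1) allows arbitrary post-processing of the hypothesis.

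Tail bounds for queries chosen from an algorithm's output are known as robust, or post hoc, generalization. Cummings et al. [7] obtained them for VC classes by sample compression. Bounded-difference queries were studied through differential privacy in [8]. A Markov-type inequality in terms of $\mathcal J$ is stated in [1, Theorem 4]. We do not use it, since Harutyunyan et al. [9] give an example in which $\mathcal J=0$ and a constant generalization gap occurs with constant probability. Our tail bound has the shape of Talagrand's inequality for VC classes [10]. That inequality does not apply here, because the family $\{f(\cdot,h):h\in\mathcal H\}$ in (1) can have infinite dimension.

Several ingredients of our proof have earlier sources. Adversarial control of randomly chosen coordinates is the tampering model of [11,12], which is closely related to Santha–Vazirani sources [13]. Modifying an objective in favor of a given minimizer, and then counting, is the idea in Ta-Shma's proof of the isolation lemma [14]. Shtarkov sums [15] were bounded by covering and chaining in [16,17], and Appendix A follows that method together with Dudley's packing argument [18]. The lower bound in Theorem 4 is the classical random-label argument. To our knowledge, the new steps are the comparison in Lemma 1 and its use through Theorem 2.

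## 4. Uniform Generalization of the Least ERM Rule

### 4.1. Preliminary Definitions

We use two standard facts.

**Fact 1** ([19])**.** *A family of Natarajan dimension at most $d$ that takes at most $k$ values at each point has at most $\sum_{i\le d}\binom ni\binom k2^i$ restrictions to any $n$ points. For $n\ge d\ge1$ and $k\ge2$, this is at most $\big(\binom k2en/d\big)^d$.*

**Fact 2** ([20])**.** *Let $\mathbf g$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable is changed. Then $\mathbb E\,e^{t(\mathbf g-\mathbb E\mathbf g)}\le\exp(t^2\sum_ic_i^2/8)$ for all real $t$.*

**Definition 1** (Type)**.** *Let $d\ge1$ and $k\ge2$ be integers. A learning problem has type $(d,k)$ if $h\mapsto l(z,h)$ takes at most $k$ values for each $z$, and $\Pi(n)\le(ek^2n/d)^d$ for all $n\ge d$.*

**Example 1.** By Fact 1, the following problems have type $(d,k)$.

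- Any 0–1 loss class of VC dimension at most $d$, with $k=2$.
- Any loss with at most $k$ values per observation whose Natarajan dimension, or pseudo-dimension, is at most $d$. This includes losses stored in $\log_2k$ bits.
- Prediction of one of $k$ labels by a class of Natarajan dimension at most $d$, under arbitrary example-dependent costs.

**Definition 2** (Least ERM Rule)**.** *Given a well-ordering $\preceq$ of $\mathcal H$, the least ERM rule returns the $\preceq$-least minimizer of $R_s$.*

This is the rule of [1]. Minimizers exist because $R_s$ takes finitely many values. For countable $\mathcal H$, any enumeration gives a measurable rule. For uncountable $\mathcal H$, the Axiom of Choice supplies a well-ordering, and measurability is the assumption made in Section 2.

**Definition 3** (Parametric Statistic)**.** *A function $F:\mathcal Z^m\times\mathcal H\to\mathbb R$ is a parametric statistic if $|F(s,h)-F(s',h)|\le1/m$ for every $h$ and all $s,s'$ that differ in one entry. Its population value and its deviation are*

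$$\bar F(h)=\mathbb E_{\mathbf s'\sim p^m}F(\mathbf s',h),\qquad \boldsymbol\Delta_F=F(\mathbf s,\mathbf h)-\bar F(\mathbf h).$$

The dependence of $F$ on $h$ is unrestricted, and $|\boldsymbol\Delta_F|\le1$ always holds. The empirical averages in (1) are parametric statistics.

### 4.2. The Local Growth Function

A *twin sample* consists of $m$ pairs of observations $(z_i^+,z_i^-)$. Each $\sigma\in\{\pm1\}^m$ selects a sample $s_\sigma=(z_1^{\sigma_1},\dots,z_m^{\sigma_m})$. The proof of (2) counts the outputs over all $\sigma$. We will let only a small random set of signs vary.

**Definition 4** (Local Growth Function)**.** *Let $\mathcal L$ be deterministic and $0<\lambda\le1$. Let $\boldsymbol\rho\in\{+1,-1,*\}^m$ have independent entries, each equal to $*$ with probability $\lambda$ and to either sign with probability $(1-\lambda)/2$. A completion of $\rho$ replaces each $*$ by a sign. Given a twin sample, let*

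$$\mathcal G_\rho=\{\mathcal L(s_\sigma):\sigma\text{ is a completion of }\rho\}.$$

*The local growth function $N(\lambda)$ is the supremum of $\mathbb E|\mathcal G_{\boldsymbol\rho}|$ over all twin samples.*

**Theorem 1.** *For the least ERM rule of a problem of type $(d,k)$ and every $0<\lambda\le1$,*

$$N(\lambda)\le\big[1044\,k^6\,(1+\lambda^2m/d)\big]^{4d}.$$

At $\lambda=1$, this is polynomial in $m$, like the ordinary growth function. At $\lambda=\sqrt{d/m}$, it does not depend on $m$.

To prove it, fix a twin sample and let $\mathcal G=\{\mathcal L(s_\sigma):\sigma\in\{\pm1\}^m\}$, which is a finite set. Write

$$a_i(h)=\frac{l(z_i^+,h)-l(z_i^-,h)}2,\qquad b(h)=\sum_{i=1}^m\frac{l(z_i^+,h)+l(z_i^-,h)}2,$$

so that

$$mR_{s_\sigma}(h)=b(h)+\sum_{i=1}^m\sigma_ia_i(h). \tag{3}$$

Let $V_i=\{a_i(h):h\in\mathcal G\}$, so $|V_i|\le k^2$. Let $r_i(h)$ be the number of elements of $V_i$ that are smaller than $a_i(h)$.

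Suppose that $\lambda\le1/(4k^2)$. Add two new symbols $\oplus$ and $\ominus$ to each $V_i$. For $h\in\mathcal G$, define a distribution on $V_i\cup\{\oplus,\ominus\}$ by

$$\begin{aligned}
\nu_{h,i}(v)&=\lambda\qquad(v\in V_i),\\
\nu_{h,i}(\oplus)&=\tfrac{1-\lambda}2-\lambda\,r_i(h),\\
\nu_{h,i}(\ominus)&=\tfrac{1-\lambda}2-\lambda\,\big(|V_i|-1-r_i(h)\big).
\end{aligned} \tag{4}$$

These masses sum to one, and the last two are at least $1/4$. Let $\nu_h=\nu_{h,1}\times\dots\times\nu_{h,m}$. The *Shtarkov sum* of this family is

$$\mathrm{Sh}=\sum_\tau\max_{h\in\mathcal G}\nu_h(\tau),$$

where $\tau$ ranges over all words of the product alphabet. Its logarithm is the minimax regret of universal coding against the family [15].

**Lemma 1.** *If $\lambda\le1/(4k^2)$, then $\mathbb E|\mathcal G_{\boldsymbol\rho}|\le\mathrm{Sh}$.*

**Proof.** Associate a convex function with each symbol:

$$\varphi_\oplus(x)=x,\qquad\varphi_\ominus(x)=-x,\qquad\varphi_v(x)=|x-v|.$$

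For a word $\tau$, let $W(\tau)$ be the $\preceq$-least minimizer over $g\in\mathcal G$ of

$$\Psi_\tau(g)=b(g)+\sum_{i=1}^m\varphi_{\tau_i}(a_i(g)).$$

Fix $h\in\mathcal G$. We turn $\boldsymbol\rho$ into a random word $\boldsymbol\tau$, independently in each coordinate.

- If $\boldsymbol\rho_i=*$, set $\boldsymbol\tau_i=a_i(h)$.
- If $\boldsymbol\rho_i=+1$, choose each $v\in V_i$ with $v<a_i(h)$ with probability $2\lambda/(1-\lambda)$, and choose $\oplus$ with the remaining probability.
- If $\boldsymbol\rho_i=-1$, choose each $v\in V_i$ with $v>a_i(h)$ with probability $2\lambda/(1-\lambda)$, and choose $\ominus$ with the remaining probability.

By (4), the remaining probabilities are positive and $\boldsymbol\tau\sim\nu_h$.

Let $\sigma$ be any completion of $\boldsymbol\rho$. In the first case, $\varphi_{\boldsymbol\tau_i}$ has its kink at $a_i(h)$, so both signs are subgradients there. In the other two cases, its derivative at $a_i(h)$ is $\boldsymbol\rho_i=\sigma_i$. Hence, for every $g\in\mathcal G$,

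$$\varphi_{\boldsymbol\tau_i}(a_i(g))-\varphi_{\boldsymbol\tau_i}(a_i(h))\ge\sigma_i\big(a_i(g)-a_i(h)\big).$$

Summing over $i$ and using (3), we obtain

$$\Psi_{\boldsymbol\tau}(g)-\Psi_{\boldsymbol\tau}(h)\ge m\big(R_{s_\sigma}(g)-R_{s_\sigma}(h)\big).$$

If $h\in\mathcal G_{\boldsymbol\rho}$, take a completion with $\mathcal L(s_\sigma)=h$. The right-hand side is then nonnegative for all $g$ and positive for $g\prec h$, so $W(\boldsymbol\tau)=h$. Therefore,

$$\mathbb P\{h\in\mathcal G_{\boldsymbol\rho}\}\le\nu_h\{\tau:W(\tau)=h\}.$$

The map $W$ does not depend on $h$. Summing over $h$ gives $\mathbb E|\mathcal G_{\boldsymbol\rho}|\le\sum_\tau\nu_{W(\tau)}(\tau)\le\mathrm{Sh}$. □

**Remark 1.** The kinks placed at values other than $a_i(h)$ make every kink equally likely under every $\nu_h$. Without them, the locations of the kinks would reveal $h$. With them, $\nu_h$ depends on $h$ only through a small bias between $\oplus$ and $\ominus$. This bias involves only ranks, so the spacing of the loss values plays no role.

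**Lemma 2.** *If $\lambda\le1/(4k^2)$, then $\mathrm{Sh}\le[384e\,k^6(1+\lambda^2m/d)]^{4d}$.*

**Proof.** See Appendix A. □

**Proof of Theorem 1.** For $\lambda\le1/(4k^2)$, combine Lemmas 1 and 2 with $384e<1044$.

Suppose that $\lambda>1/(4k^2)$. Distinct members of $\mathcal G$ have distinct loss vectors on the twin sample, since otherwise the later one in $\preceq$ would never be returned. Using $1<16k^4\lambda^2$, we get

$$|\mathcal G|\le\Pi(2m+d)\le\big[ek^2(1+2m/d)\big]^d\le\big[32e\,k^6(1+\lambda^2m/d)\big]^d,$$

which is smaller than the stated bound. □

### 4.3. From Local Growth to Concentration

The next result holds for any deterministic algorithm. Its proof realizes an exponential tilt of $p^m$ exactly, by a slightly biased selection from a twin sample. This avoids the loss in the exponent that ordinary symmetrization would cause.

**Theorem 2.** *Let $\mathcal L$ be deterministic and let $F$ be a parametric statistic. If $t>0$ and $e^{t/m}-1\le\lambda\le1$, then for every distribution $p$,*

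$$\mathbb E\,e^{t\boldsymbol\Delta_F}\le N(\lambda)\,e^{t^2/(8m)}.$$

**Proof.** For $0\le i\le m$, define

$$M_i(z_1,\dots,z_i;h)=\mathbb E\exp\big\{tF\big((z_1,\dots,z_i,\mathbf z'_{i+1},\dots,\mathbf z'_m),h\big)\big\},$$

where the $\mathbf z'_j$ are independent draws from $p$. For $i\ge1$, put

$$q_i(z\mid z_{<i};h)=\frac{M_i(z_{<i},z;h)}{M_{i-1}(z_{<i};h)}.$$

As a function of $z$, $q_i$ is positive and has mean one under $p$, so its infimum is at most one. Any two of its values have ratio at most $e^{t/m}$. Consequently, any two of its values differ by at most $e^{t/m}-1\le\lambda$. Moreover,

$$\prod_{i=1}^mq_i(z_i\mid z_{<i};h)=\frac{e^{tF(s,h)}}{M_0(h)}. \tag{5}$$

Fix a twin sample and a hypothesis $h$, and define

$$Q_h(\sigma)=\prod_{i=1}^m\frac{1+q_i\big(z_i^{\sigma_i}\mid(s_\sigma)_{<i};h\big)-q_i\big(z_i^{-\sigma_i}\mid(s_\sigma)_{<i};h\big)}2.$$

Given $\sigma_{<i}$, denote the two possible values of the $i$-th factor by $\pi_+$ and $\pi_-$. They sum to one, and both are at least $(1-\lambda)/2$. Thus $Q_h$ is a probability distribution, and it can be sampled by completing $\boldsymbol\rho$ from left to right. At step $i$, draw $\boldsymbol\rho_i$ and keep it if it is a sign. If it is $*$, choose $\pm1$ with probability $(\pi_\pm-(1-\lambda)/2)/\lambda$. Since the result is a completion of $\boldsymbol\rho$,

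$$Q_h\{\sigma:\mathcal L(s_\sigma)=h\}\le\mathbb P\{h\in\mathcal G_{\boldsymbol\rho}\}.$$

Summing over the finitely many outputs on this twin sample yields

$$\sum_{\sigma\in\{\pm1\}^m}Q_{\mathcal L(s_\sigma)}(\sigma)\le N(\lambda). \tag{6}$$

Now draw the twin sample from $p^{2m}$. For a fixed $\sigma$, condition on $\mathbf s_\sigma$, which also fixes $\mathcal L(\mathbf s_\sigma)$. The unselected observations remain independent with law $p$, and the $i$-th factor involves only the $i$-th of them. Because $q_i$ has mean one, that factor has conditional expectation

$$\tfrac12\,q_i\big(\mathbf z_i^{\sigma_i}\mid(\mathbf s_\sigma)_{<i};\mathcal L(\mathbf s_\sigma)\big).$$

By (5), each term of (6) therefore has expectation $2^{-m}\,\mathbb E[e^{tF(\mathbf s,\mathbf h)}/M_0(\mathbf h)]$. Hence,

$$\mathbb E\Big[\frac{e^{tF(\mathbf s,\mathbf h)}}{M_0(\mathbf h)}\Big]\le N(\lambda).$$

Finally, Fact 2 gives $M_0(h)\le\exp\{t\bar F(h)+t^2/(8m)\}$ for every $h$. □

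### 4.4. Main Result

**Theorem 3.** *Let $\mathcal L$ be the least ERM rule of a problem of type $(d,k)$. The following hold for every $m\ge1$, every distribution $p$, and every parametric statistic $F$.*

*(a) For $0<\epsilon\le1/6$,*

$$\mathbb P\{|\boldsymbol\Delta_F|\ge\epsilon\}\le2\big[(6k)^6(1+m\epsilon^2/d)\big]^{4d}e^{-2m\epsilon^2}.$$

*(b) For $0<\delta<1$, with probability at least $1-\delta$,*

$$|\boldsymbol\Delta_F|\le6\sqrt{\frac{27d\log(6k)+\log(2/\delta)}m}.$$

*(c) We have $\mathbb E|\boldsymbol\Delta_F|\le8\sqrt{d\log(6k)/m}$. In particular,*

$$C(\mathcal L)\le8\sqrt{\frac{d\log(6k)}m}.$$

**Proof.** Let $0<\epsilon\le1/6$, and take $t=4m\epsilon$ and $\lambda=6\epsilon$. By convexity and $e^{2/3}<2$, we have $e^{4\epsilon}-1\le6\epsilon\le1$. Since $1044\cdot36<6^6$, Theorems 1 and 2, applied to $F$ and $-F$, give

$$\mathbb E\,e^{4m\epsilon|\boldsymbol\Delta_F|}\le2A(\epsilon)\,e^{2m\epsilon^2},\qquad A(\epsilon)=\big[(6k)^6(1+m\epsilon^2/d)\big]^{4d}. \tag{7}$$

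Markov's inequality proves (a).

Write $\kappa=\log(6k)$. From $1+x\le4e^{x/4}$ and $4^4\le(6k)^3$, we obtain $\log A(\epsilon)\le27d\kappa+m\epsilon^2$. Set $\epsilon=\sqrt{(27d\kappa+\log(2/\delta))/m}$. If $\epsilon\le1/6$, then (a) gives $\mathbb P\{|\boldsymbol\Delta_F|\ge\epsilon\}\le\delta$. Otherwise, $|\boldsymbol\Delta_F|\le1<6\epsilon$. This proves (b).

For (c), set $\epsilon=\sqrt{d\kappa/m}$. The claim is trivial if $\epsilon>1/6$. Otherwise, $\log A(\epsilon)=4d(6\kappa+\log(1+\kappa))\le28d\kappa$. Jensen's inequality and (7) yield

$$\mathbb E|\boldsymbol\Delta_F|\le\frac{\log2+28d\kappa+2d\kappa}{4m\epsilon}\le8\epsilon.$$

The bound on the capacity follows from (1). □

**Remark 2.** The constant $2$ in the exponent of (a) cannot be increased, even when $\mathcal H$ has one element. For the average of $m$ fair bits, the large-deviation rate at distance $\epsilon$ from the mean is $2\epsilon^2+O(\epsilon^4)$.

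## 5. Optimality and Consequences

Both lower bounds use the following estimate.

**Lemma 3.** *Let $1\le n\le m$, and let $(\mathbf j_i,\mathbf y_i)$, $i\in[m]$, be independent and uniform on $[n]\times\{\pm1\}$. Put $\mathbf S_j=\sum_i\mathbf y_i\,\mathbb I\{\mathbf j_i=j\}$. Then*

$$\frac1{2m}\sum_{j=1}^n\mathbb E|\mathbf S_j|\ge\frac14\sqrt{\frac nm}.$$

**Proof.** See Appendix B. □

### 5.1. Equivalence Result

We can now give the equivalence of [1, Theorem 10] with matching rates. The statement also covers multiclass prediction and ordinal regression.

**Theorem 4.** *Let $\mathcal Y$ be a set of $k\ge2$ labels with a metric $c$ whose nonzero values lie in $[\gamma,1]$, where $\gamma>0$. Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have Natarajan dimension $1\le d\le\infty$, and let $l((x,y),h)=c(y,h(x))$. Then every ERM rule satisfies*

$$C(\mathcal L)\ge\frac\gamma4\min\Big\{1,\sqrt{\frac dm}\Big\}.$$

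*If $d<\infty$, the least ERM rule satisfies $C(\mathcal L)\le\min\{1,8\sqrt{d\log(6k)/m}\}$. In particular, the best ERM capacity of every binary concept class under the misclassification loss is $\Theta(\min\{1,\sqrt{d/m}\})$, with absolute constants.*

**Proof.** The upper bound follows from Example 1 and Theorem 3.

For the lower bound, let $n=\min\{d,m\}$. Take shattered points $x_1,\dots,x_n$ with witnessing labels $y_j^\pm$, and put $c_j=c(y_j^+,y_j^-)\ge\gamma$. Let $p$ be uniform on the $2n$ observations $(x_j,y_j^\pm)$. The triangle inequality gives $R(h)\ge\frac1{2n}\sum_jc_j$ for every $h$.

Let $\mathbf n_j$ count the occurrences of $x_j$, and let $\mathbf S_j$ be the signed count of Lemma 3. Some hypothesis predicts a most frequent label at every $x_j$. Thus every ERM rule has

$$R_{\mathbf s}(\mathbf h)\le\frac1{2m}\sum_jc_j(\mathbf n_j-|\mathbf S_j|).$$

Since $\mathbb E\,\mathbf n_j=m/n$, we obtain $\mathbb E[R(\mathbf h)-R_{\mathbf s}(\mathbf h)]\ge\frac\gamma{2m}\sum_j\mathbb E|\mathbf S_j|$. Now apply Lemma 3 and (1). □

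### 5.2. The Number of Loss Levels

For a $[0,1]$-valued loss of pseudo-dimension $d$, uniform convergence gives $\mathbb E\sup_h|R(h)-R_{\mathbf s}(h)|=O(\sqrt{d/m})$, however many values the loss takes [21]. The learning capacity behaves differently.

**Theorem 5.** *For all integers $d\ge1$ and $k\ge2$, there is a problem with a finite hypothesis space, at most $k$ loss values per observation, and pseudo-dimension at most $d$, such that for every $m\ge1$ and every ERM rule,*

$$C(\mathcal L)\ge\frac14\min\Big\{1,\sqrt{\frac{d\lfloor\log_2k\rfloor}m}\Big\}.$$

**Proof.** See Appendix C. □

By Theorems 3 and 5, the best ERM capacity in the worst problem of type $(d,k)$ is

$$\Theta\Big(\min\Big\{1,\sqrt{\frac{d\log k}m}\Big\}\Big),$$

uniformly in $d$, $k$ and $m$. Taking $d=1$ and $k=2^m$ shows that no vanishing bound in terms of the pseudo-dimension alone is possible.

### 5.3. Composition

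Losses with several levels also arise when several 0–1 problems are solved on the same sample.

**Corollary 1.** *Fix $T$ 0–1 loss classes on a common domain, each of VC dimension at most $d$. The algorithm that releases all $T$ least empirical risk minimizers satisfies Theorem 3 with $(d,k)$ replaced by $(dT,T+1)$. In particular, its capacity is at most $8\sqrt{dT\log(6T+6)/m}$.*

**Proof.** Give the product of the hypothesis spaces the lexicographic well-ordering and the average of the $T$ losses. Its least empirical risk minimizer is the tuple of the individual ones. The average takes at most $T+1$ values. By Fact 1, its growth function is at most $(en/d)^{dT}=(eTn/(dT))^{dT}$ for $n\ge dT$. Hence the problem has type $(dT,T+1)$. □

### 5.4. Information About the Whole Sample

The capacity concerns a single observation. Because Theorem 3 allows nonlinear statistics, it also describes the joint law of all observations given the hypothesis.

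**Corollary 2.** *In the setting of Theorem 3, let $\mathcal Z$ be countable. Then $(\mathbf s,\mathbf h)$ can be coupled with a sample $\mathbf s'\sim p^m$ that is independent of $\mathbf h$ and satisfies*

$$\mathbb E\,|\{i:\mathbf z_i\ne\mathbf z_i'\}|\le8\sqrt{dm\log(6k)}.$$

**Proof.** Equip $\mathcal Z^m$ with the normalized Hamming distance. Consider any of the countably many $h$ of positive probability. Kantorovich–Rubinstein duality [22, Chapter 5] gives a coupling of the law of $\mathbf s$ given $\mathbf h=h$ with $p^m$, and a 1-Lipschitz function $F(\cdot,h)$, such that the expected distance equals $\mathbb E[F(\mathbf s,h)\mid\mathbf h=h]-\bar F(h)$. Set $F(\cdot,h)=0$ for all other $h$. Then $F$ is a parametric statistic. The second marginal of each coupling is $p^m$, so $\mathbf s'$ is independent of $\mathbf h$. Average over $\mathbf h$ and apply Theorem 3(c). □

## 6. Concluding Remarks

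Exact ERM with a fixed tie-breaking order attains the optimal worst-case learning capacity for losses with finitely many levels. The logarithm of the sample size in earlier bounds can be removed, whereas a logarithm of the number of levels is unavoidable. The same rate holds with high probability for any bounded-difference statistic chosen from the output. These upper bounds all come from the local growth function, which Theorem 2 makes available for other deterministic algorithms as well.

## 7. Further Research Directions

### 7.1. Adaptive Composition

Corollary 1 requires the $T$ classes to be fixed in advance. Does the order $\sqrt{dT\log(2T)/m}$ persist when each class is chosen from the earlier outputs?

### 7.2. Losses with Infinitely Many Levels

Least absolute deviation regression in a fixed dimension can be solved with polynomially many outputs on a twin sample, but its loss has infinitely many levels. Is its local growth function bounded independently of $m$ when $\lambda$ is of order $1/\sqrt m$?

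## Appendix A. Proof of Lemma 2

For $g,h\in\mathcal G$, let $D(g,h)=\frac1m|\{i:a_i(g)\ne a_i(h)\}|$. Call a set *$\eta$-separated* if all its pairwise distances exceed $\eta$.

**Lemma A1.** *For $0<\eta\le1$, every $\eta$-separated subset of $\mathcal G$ has at most $(12k^2/\eta)^{2d}$ elements.*

**Proof.** Let the set have $M=e^{xd}$ elements. We may assume that $x\ge1$. Draw $n=\lceil2xd/\eta\rceil\le3xd/\eta$ independent uniform indices from $[m]$. The probability that some pair of elements has equal values $a_i$ at all drawn indices is at most $\binom M2e^{-\eta n}<1$. Hence there are $2n$ observations on which all $M$ loss vectors differ, and

$$e^{xd}\le\Pi(2n)\le(6ek^2x/\eta)^d.$$

Take logarithms and use $\log x\le x/2+\log(2/e)$ to get $x\le2\log(12k^2/\eta)$. □

Now set

$$\eta_0=\frac1{8k^4(1+\lambda^2m/d)},\qquad\eta_j=4^{-j}\eta_0,\qquad B=2d\log(12k^2/\eta_0).$$

Choose $J\ge1$ with $\eta_J<1/m$. For $0\le j\le J$, let $\mathcal P_j$ be a maximal $\eta_j$-separated subset of $\mathcal G$. Lemma A1 gives

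$$\log|\mathcal P_j|\le B+2dj\log4. \tag{A1}$$

By maximality, we can assign to each $f\in\mathcal P_{j+1}$ a parent $\pi_j(f)\in\mathcal P_j$ at distance at most $\eta_j$. The rank vectors $r(h)=(r_1(h),\dots,r_m(h))$ have entries in $[0,k^2]$, so

$$\|r(f)-r(\pi_j(f))\|_2^2\le k^4\eta_jm. \tag{A2}$$

Every $h\in\mathcal G$ is at distance zero from an element of $\mathcal P_J$, which therefore has the same rank vector. Following parents from that element leads to a *root* in $\mathcal P_0$.

Fix a root $g$, and let $\mathcal G(g)$ be the set of hypotheses with that root. Draw $\boldsymbol\tau\sim\nu_g$, and define

$$\boldsymbol\xi_i=\frac{\mathbb I\{\boldsymbol\tau_i=\ominus\}}{\nu_{g,i}(\ominus)}-\frac{\mathbb I\{\boldsymbol\tau_i=\oplus\}}{\nu_{g,i}(\oplus)}.$$

These variables are independent, have mean zero, and lie in $[-4,4]$. By Fact 2,

$$\mathbb E\,e^{\langle\boldsymbol\xi,w\rangle}\le e^{8\|w\|_2^2}\qquad(w\in\mathbb R^m). \tag{A3}$$

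For $0\le j<J$, let $\mathbf X_j=\max_{f\in\mathcal P_{j+1}}\lambda\langle\boldsymbol\xi,r(f)-r(\pi_j(f))\rangle$. For every $h\in\mathcal G(g)$, Equation (4) and telescoping give

$$\frac{\nu_h(\boldsymbol\tau)}{\nu_g(\boldsymbol\tau)}=\prod_{i=1}^m\Big(1+\lambda\boldsymbol\xi_i\big(r_i(h)-r_i(g)\big)\Big)\le e^{\lambda\langle\boldsymbol\xi,r(h)-r(g)\rangle}\le\exp\Big(\sum_{j<J}\mathbf X_j\Big).$$

Apply Hölder's inequality with the weights $\alpha_j=2^{-j-1}$, whose sum is less than one. Then bound each maximum of exponentials by their sum, and use (A1)–(A3):

$$\begin{aligned}
\log\sum_\tau\max_{h\in\mathcal G(g)}\nu_h(\tau)
&\le\sum_{j<J}\alpha_j\log\mathbb E\,e^{\mathbf X_j/\alpha_j}\\
&\le\sum_{j<J}\Big(\alpha_j\log|\mathcal P_{j+1}|+\frac{8\lambda^2k^4\eta_jm}{\alpha_j}\Big)\\
&\le B+4d\log4+32\lambda^2k^4\eta_0m\\
&\le B+4d\log4+4d.
\end{aligned}$$

The third line uses $\sum_{j\ge0}(j+1)\alpha_j=2$ and $\sum_{j\ge0}4^{-j}/\alpha_j=4$. There are at most $e^B$ roots, so

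$$\log\mathrm{Sh}\le2B+4d\log(4e)=4d\log\big(384e\,k^6(1+\lambda^2m/d)\big).\qquad\square$$

## Appendix B. Proof of Lemma 3

Let $\mu=m/n\ge1$. Each $\mathbf S_j$ is a sum of $m$ independent symmetric variables with values in $\{0,\pm1\}$, each nonzero with probability $1/n$. Thus $\mathbb E\,\mathbf S_j^2=\mu$ and $\mathbb E\,\mathbf S_j^4\le\mu+3\mu^2\le4\mu^2$. By Hölder's inequality,

$$\mathbb E|\mathbf S_j|\ge\frac{(\mathbb E\,\mathbf S_j^2)^{3/2}}{(\mathbb E\,\mathbf S_j^4)^{1/2}}\ge\frac{\sqrt\mu}2.$$

Sum over $j$ and divide by $2m$. □

## Appendix C. Proof of Theorem 5

**The problem.** Let $L=\lfloor\log_2k\rfloor$, and order the label set $\mathcal A=\{\pm1\}^L$ lexicographically. A hypothesis is any function $h:[d]\to\mathcal A$. An observation is a pair $(x,u)$, where $x\in[d]$ and $u:\mathcal A\to[0,1]$ is nonincreasing or nondecreasing. The loss is $l((x,u),h)=u(h(x))$, which takes at most $2^L\le k$ values on each observation.

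Among any $d+1$ observations, two have the same $x$. Fix thresholds for these two. As $h(x)$ runs through $\mathcal A$ in order, each threshold indicator changes at most once, so at most three of the four patterns occur. Hence the pseudo-dimension is at most $d$.

**The distribution.** Given $m$, put $\theta=1/(2m)$ and $\beta=\theta/4$. For $j\in[L]$ and $y\in\{\pm1\}$, define

$$u_{j,y}(\alpha)=\frac12-\frac y2\sum_{t=1}^Lw_{j,t}\,\alpha_t,\qquad w_{j,t}=\beta^t\big(\mathbb I\{t=j\}+\theta\big).$$

We have $\theta\beta^t\le w_{j,t}\le2\beta^t$. For $0\le t\le L$, it follows that

$$\sum_{t'>t}w_{j,t'}\le4\beta^{t+1}=\theta\beta^t.$$

The case $t=0$ shows that $u_{j,y}$ takes values in $[0,1]$. The other cases show that each weight is at least the sum of all later weights, so $u_{j,y}$ is monotone in the lexicographic order. The functions $u_{j,y}$ are distinct because their coefficient vectors are distinct.

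Choose a set $I\subseteq[d]\times[L]$ of size $n=\min\{dL,m\}$. Let $p$ be uniform on the observations $(x,u_{j,y})$ with $(x,j)\in I$ and $y\in\{\pm1\}$.

**The minimizers.** Let $\mathbf S_{x,j}$ be the sum of the signs $y$ over the training examples with index $(x,j)$, which is zero outside $I$. Put $\mathbf Y_x=\sum_j\mathbf S_{x,j}$. Then

$$mR_{\mathbf s}(h)=\frac m2-\frac12\sum_{x=1}^d\sum_{t=1}^L\beta^t\,h(x)_t\,\big(\mathbf S_{x,t}+\theta\mathbf Y_x\big).$$

The signs $h(x)_t$ can be chosen independently of one another, $\mathbf S_{x,t}$ is an integer, and $|\theta\mathbf Y_x|\le1/2$. Therefore, every empirical risk minimizer satisfies $\mathbf h(x)_t\,\mathbf S_{x,t}=|\mathbf S_{x,t}|$ for all $x$ and $t$.

**The test.** Define $f((x,u_{j,y}),h)=\frac12(1+y\,h(x)_j)$ on the support of $p$, and $f=0$ elsewhere. Its population mean is $1/2$ for every $h$. At any empirical risk minimizer, its empirical mean is

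$$\frac12+\frac1{2m}\sum_{(x,j)\in I}|\mathbf S_{x,j}|.$$

Equation (1) and Lemma 3 give $C(\mathcal L)\ge\frac14\sqrt{n/m}$, as claimed. □

## References

1. Alabdulmohsin, I. Towards a unified theory of learning and information. *Entropy* **2020**, *22*, 438.
2. Alabdulmohsin, I. Information theoretic guarantees for empirical risk minimization with applications to model selection and large-scale optimization. In Proceedings of ICML, 2018; pp. 149–158.
3. Steinke, T.; Zakynthinou, L. Reasoning about generalization via conditional mutual information. In Proceedings of COLT, 2020.
4. Haghifam, M.; Dziugaite, G.K.; Moran, S.; Roy, D.M. Towards a unified information-theoretic framework for generalization. In Proceedings of NeurIPS, 2021.
5. Bassily, R.; Moran, S.; Nachum, I.; Shafer, J.; Yehudayoff, A. Learners that use little information. *PMLR* **2018**, *83*, 25–55.
6. Hanneke, S.; Wang, J. The optimal information complexity of VC learning. *arXiv* **2026**, arXiv:2610.10600.
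7. Cummings, R.; Ligett, K.; Nissim, K.; Roth, A.; Wu, Z.S. Adaptive learning with robust generalization guarantees. In Proceedings of COLT, 2016.
8. Bassily, R.; Nissim, K.; Smith, A.; Steinke, T.; Stemmer, U.; Ullman, J. Algorithmic stability for adaptive data analysis. In Proceedings of STOC, 2016.
9. Harutyunyan, H.; Ver Steeg, G.; Galstyan, A. Formal limitations of sample-wise information-theoretic generalization bounds. *arXiv* **2022**, arXiv:2205.06915.
10. Talagrand, M. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **1994**, *22*, 28–76.
11. Austrin, P.; Chung, K.-M.; Mahmoody, M.; Pass, R.; Seth, K. On the impossibility of cryptography with tamperable randomness. In Proceedings of CRYPTO, 2014.
12. Mahloujifar, S.; Diochnos, D.I.; Mahmoody, M. Learning under $p$-tampering attacks. In Proceedings of ALT, 2018.
13. Santha, M.; Vazirani, U.V. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.* **1986**, *33*, 75–87.
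14. Ta-Shma, N. A simple proof of the isolation lemma. *Electron. Colloq. Comput. Complex.* **2015**, TR15-080.
15. Shtarkov, Y.M. Universal sequential coding of single messages. *Probl. Inf. Transm.* **1987**, *23*, 175–186.
16. Opper, M.; Haussler, D. Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*; Springer: New York, NY, USA, 1999.
17. Cesa-Bianchi, N.; Lugosi, G. Worst-case bounds for the logarithmic loss of predictors. *Mach. Learn.* **2001**, *43*, 247–264.
18. Dudley, R.M. Central limit theorems for empirical measures. *Ann. Probab.* **1978**, *6*, 899–929.
19. Haussler, D.; Long, P.M. A generalization of Sauer's lemma. *J. Comb. Theory Ser. A* **1995**, *71*, 219–240.
20. McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*; Cambridge University Press: Cambridge, UK, 1989; pp. 148–188.
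21. Li, Y.; Long, P.M.; Srinivasan, A. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* **2001**, *62*, 516–527.
22. Villani, C. *Optimal Transport: Old and New*; Springer: Berlin, Germany, 2009.
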